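# Diffusion maps with arbitrary norms: when is the limit a Laplace–Beltrami operator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Euclidean affinities, density-normalized diffusion maps recover the Laplace–Beltrami operator of the data manifold. Another norm gives another limit, but one may hope that it is still the Laplace–Beltrami operator of some Riemannian metric. We ask which norms have this property on every data manifold. In ambient dimension at least four, we prove that only inner-product norms do. The obstruction is a drift driven by the isotropic constants of the tangent sections of the unit ball. Our main theorem is therefore also a characterization of ellipsoids: an origin-symmetric convex body of dimension at least four whose central planar sections all have the same isotropic constant is an ellipsoid. No smoothness is assumed. For polyhedral norms, such as the wavelet Earthmover's distance, we also show that the drift occurs in every intrinsic dimension greater than one.

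## 1 Introduction

Spectral methods in manifold learning start from points $x_1,\dots,x_n$ sampled from an unknown $d$-dimensional submanifold $\mathcal M\subseteq\mathbb R^D$. They assign affinities
$$
K_\sigma(x_i,x_j)=\exp\big(-\|x_i-x_j\|^2/\sigma^2\big) \tag{1}
$$
and use the eigenvectors of the resulting graph Laplacian as coordinates [3, 7]. For the Euclidean norm, the density-normalized Laplacian of Coifman and Lafon [7] tends to the Laplace–Beltrami operator of $\mathcal M$, whatever the sampling density. This is what permits reading the output as Riemannian geometry.

Kileel, Moscovich, Zelesko and Singer [18] allowed an arbitrary norm $\|\cdot\|_{\mathcal B}$, with unit ball $\mathcal B$, in (1). They found that the unnormalized graph Laplacian tends to an operator $\Delta_{\mathcal M,\mathcal B}$ with an anisotropic second-order term and a possibly discontinuous first-order term. Neither feature rules out a Riemannian interpretation, since a change of metric produces both. Indeed, on a curve, density normalization gives a Laplace–Beltrami operator for every norm (Section 3.5). This raises a question. Can a non-Euclidean norm act as a mere change of Riemannian metric on every data manifold?

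Our main result (Theorem 4) answers this for $D\ge4$: the norm must come from an inner product. The density-normalized limit is
$$
\Delta_{g}+d\,\big\langle\nabla\log L_{\mathcal B\cap T_x\mathcal M},\nabla\,\cdot\,\big\rangle_g ,
$$
where $g$ is the Binet–Legendre metric and $L_C$ is the isotropic constant of a convex body $C$. The question is thus whether this one number can be the same for all sections of a body that is not an ellipsoid. We prove that it cannot, even if only planar sections are tested. Consequently, every norm that does not come from an inner product produces a drift on some round 2-sphere.

As a second contribution, Section 5 treats polyhedral norms, which include the weighted $\ell_1$-norms of [18]. For these we obtain a drift whenever $2\le d<D$. The case of general norms on $\mathbb R^3$ remains open.

### 1.1 Related work

The form of the limiting operator is not new. For smooth Finsler metrics, Debaussart-Joniec, Blanchard and Kalogeratos [8] showed that diffusion maps converge to the Laplacian of the Binet–Legendre metric [20], weighted by the Busemann–Hausdorff measure. This is closely related to Centore's mean-value Laplacian [5], recently studied in [9]. Centore [6] compared Busemann's volume with that of the associated Riemannian metric and showed that their ratio is constant on Berwald spaces. Accordingly, the drift vanishes on such spaces [8]. That is a sufficient condition on one manifold, whereas we classify the ambient norms. Xu and Singer [24] give sufficient conditions for a Riemannian limit in general metric spaces.

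In convex geometry, the closest result is the theorem of Auerbach, Mazur and Ulam [2]: a symmetric convex body whose central planar sections are all linearly equivalent is an ellipsoid. It is the first case of Banach's isometric subspace problem, settled over the reals by Gromov [15], Ivanov, Mamaev and Nordskova [16], and Lu and Yang [19]. These works assume that *all* linear invariants of the sections agree. Theorem 4 shows that, for planar sections and $D\ge 4$, a single scalar invariant suffices. Its hypothesis supplies no linear maps between sections, and such maps are the starting point of the earlier proofs.

Euclidean balls are known to be characterized by central sections of equal volume [14], of equal surface area [23], or with enough symmetries [21]. Those conditions refer to a fixed Euclidean structure, while ours is linearly invariant. Moreover, ellipsoids minimize the isotropic constant, so the linearization of our condition at the ball vanishes identically.

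| Symbol | Description |
|---|---|
| $\mathcal B$, $\Vert\cdot\Vert_{\mathcal B}$ | Origin-symmetric convex body and its norm |
| $\lvert\cdot\rvert_E$ | Binet–Legendre norm on a subspace $E$, Eq. (3) |
| $\gamma(E)$ | Volume ratio of $\mathcal B\cap E$, Eq. (4) |
| $\mathcal D_{\mathcal M,\mathcal B}$ | Limit of diffusion maps, Eq. (10) |
| $\mathbb G$, $R$ | Planes in $\mathbb R^4$, and the X-ray transform |
| $h_2,h_4$ | Conjugate functions, Section 3.3 |

*Table 1. Notation.*

## 2 Background: density-normalized diffusion maps

Throughout, $\mathcal M\subseteq\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, with Euclidean volume measure $\mu$. We regard its tangent spaces as linear subspaces of $\mathbb R^D$. The sampling density $P$ is continuous and positive, and we work with the population version of the algorithm.

Let $K_\sigma$ be the kernel (1) for the norm $\|\cdot\|_{\mathcal B}$. The degree of a point is $q_\sigma(x)=\int K_\sigma(x,y)P(y)\,d\mu(y)$. Density normalization divides each affinity by the degrees of its endpoints, so we put
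$$
W_\sigma(x,y)=\frac{K_\sigma(x,y)P(x)P(y)}{q_\sigma(x)q_\sigma(y)},\qquad w_\sigma(x)=\int W_\sigma(x,y)\,d\mu(y).
$$
The rescaled generator of the associated random walk is
$$
\mathcal D_\sigma f(x)=\frac{4}{\sigma^2w_\sigma(x)}\int W_\sigma(x,y)\big(f(y)-f(x)\big)\,d\mu(y). \tag{2}
$$
It is symmetric with respect to the measure $d\nu_\sigma=\pi^{d/2}\sigma^dw_\sigma\,d\mu$. For the Euclidean norm and smooth $P$ and $f$, one has $\mathcal D_\sigma f\to\Delta_{\mathcal M}f$ as $\sigma\to0$ [7].

## 3 Ingredients, main theorem, examples

We first collect tools from convex and integral geometry. We then construct the two functions on which the proof rests, and state the main theorem in Section 3.4. A *plane* always means a two-dimensional linear subspace.

### 3.1 Preliminaries from convex geometry

Let $E$ be a $d$-dimensional subspace and let $C=\mathcal B\cap E$. The *Binet–Legendre norm* $|\cdot|_E$ is the Euclidean norm on $E$ whose dual inner product is
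$$
\langle\xi,\eta\rangle=\frac{d+2}{\operatorname{vol}(C)}\int_C\xi(x)\eta(x)\,dx,\qquad \xi,\eta\in E^*. \tag{3}
$$
Define
$$
\gamma(E)=\frac{\operatorname{vol}(C)}{\operatorname{vol}\{x\in E:|x|_E\le1\}}=\frac{1}{\omega_d\,(d+2)^{d/2}\,L_C^{\,d}}. \tag{4}
$$
Here $\omega_d$ is the volume of the Euclidean unit ball. The *isotropic constant* $L_C$ is given by $L_C^{2d}=\det\operatorname{Cov}(C)/\operatorname{vol}(C)^2$. It depends only on the linear equivalence class of $C$, and $\gamma=1$ when $C$ is an ellipsoid. Since the radial function of $\mathcal B$ is Lipschitz, $|\cdot|_E$ and $\gamma(E)$ are Lipschitz in $E$.

Now let $d=2$. Call $(x,y)$ an *adapted frame* if it is orthonormal for $|\cdot|_E$, where $E=\operatorname{span}(x,y)$. For such a frame put
$$
r(\theta)=\|x\cos\theta+y\sin\theta\|_{\mathcal B}^{-1}.
$$
In polar coordinates, (3) and (4) read
$$
\int_0^\pi r^2\,d\theta=\int_0^\pi r^4\,d\theta=\pi\gamma,\qquad\int_0^\pi r^4e^{2i\theta}\,d\theta=0. \tag{5}
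$$
Hence, for every real $\tau$,
$$
\int_0^\pi(r^2-\tau)^2\,d\theta=\pi(\tau-\gamma)^2+\pi\gamma(1-\gamma). \tag{6}
$$
In particular $\gamma\le1$, with equality exactly when $C$ is an ellipse.

### 3.2 Preliminaries from integral geometry

Let $\mathbb G$ be the Grassmannian of planes in $\mathbb R^4$. For an even function $\varphi$ on $S^3$, let $R\varphi(E)$ be its mean over $S^3\cap E$. All function spaces on $S^3$ below consist of even functions.

We define Sobolev norms on $S^3$ and $\mathbb G$ using $\Lambda=(1-\Delta)^{1/2}$, where $\Delta$ is the Casimir operator of $SO(4)$. Then $\Lambda R=R\Lambda$. With respect to the invariant probability measures, $R^*R$ multiplies spherical harmonics of even degree $\ell$ by $1/(\ell+1)$. It follows that
$$
R:H^s(S^3)\to H^{s+1/2}(\mathbb G)\quad\text{is bounded for every }s. \tag{7}
$$

Given a three-dimensional subspace $H$ and a nonzero $x\in H$, the *pencil* $(x,H)$ is the set of planes $E$ with $x\in E\subset H$. We will use finite sums
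$$
\mathcal L\varphi=\sum_i\alpha_i\,R(\chi_i\varphi), \tag{8}
$$
where the $\alpha_i$ are functions on $\mathbb G$ and the $\chi_i$ are even functions on $S^3$. The *weight* of $\mathcal L$ is $\sum_i\alpha_i(E)\chi_i(u)$, defined for $u\in S^3\cap E$.

**Lemma 1** (Elliptic estimates). *Suppose the $\alpha_i$ and $\chi_i$ are Lipschitz, and the weight does not vanish identically on any pencil $(u,H)$ with $u\in S^3$.*

1. *For $\varphi\in L^2$ we have $\|\varphi\|_{L^2}\lesssim\|\mathcal L\varphi\|_{H^{1/2}}+\|\varphi\|_{H^{-1}}$.*
2. *If also $\alpha_i\in H^{5/2}$ and $\chi_i\in H^2$, then $\mathcal L:H^2\to H^{5/2}$ has finite-dimensional kernel and closed range.*

For smooth weights this is standard [13]. Appendix A gives the passage to rough weights.

### 3.3 Conjugate functions

For linearly independent $x,y$, consider the moments
$$
a_j=\int_{\mathbb R}\frac{t^j\,dt}{\|tx+y\|_{\mathcal B}^{2}}\quad(j=0,1),\qquad b_j=\int_{\mathbb R}\frac{t^j\,dt}{\|tx+y\|_{\mathcal B}^{4}}\quad(j=0,1,2,3).
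$$
The top moments $a_1$ and $b_3$ are taken as limits over symmetric intervals. Put $m=b_1/b_0$ and $\beta=b_2-m^2b_0$. Define
$$
h_2=a_1-ma_0,\qquad h_4=b_3-3m\beta-m^3b_0,\qquad p=|x|_E^{-2},
$$
where $E=\operatorname{span}(x,y)$. Thus $h_2$ and $h_4$ are the top moments with $t$ replaced by $t-m$ in the numerator. Item 2 below identifies them as conjugate functions of $r^2$ and $r^4$.

**Lemma 2.** *Let $k\in\{2,4\}$.*

1. *The function $h_k$ is odd in $y$, and $h_k(\lambda x,\lambda'y+cx)=\lambda^{-k}h_k(x,y)$ for $\lambda,\lambda'>0$ and $c\in\mathbb R$.*
2. *On an adapted frame, $h_k=\mathrm{p.v.}\int_{-\pi/2}^{\pi/2}r(\theta)^k\cot\theta\,d\theta$.*
3. *On every independent pair,*
$$
p=\frac{2\beta}{a_0},\qquad\gamma(E)=\frac{a_0^2}{2\pi\sqrt{\beta b_0}}. \tag{9}
$$
4. *The function $p$ is locally Lipschitz and has one-sided directional derivatives everywhere. The function $h_k$ is continuous, and is locally Lipschitz in $y$, locally uniformly in $x$.*

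*Proof.* Locally uniformly in $(x,y)$, we have $\|tx+y\|_{\mathcal B}\gtrsim1+|t|$. By the triangle inequality, $\|tx+y\|_{\mathcal B}^{-k}$ has Lipschitz constant $O((1+|t|)^{-k-1})$ in $y$ and $O((1+|t|)^{-k})$ in $x$. The top moments equal
$$
\int_0^\infty t^{k-1}\big(\|tx+y\|_{\mathcal B}^{-k}-\|tx-y\|_{\mathcal B}^{-k}\big)\,dt,
$$
and this integrand is $O((1+t)^{-2})$. So the top moments exist, are continuous, and are locally Lipschitz in $y$. The other moments are locally Lipschitz in $(x,y)$. They have one-sided directional derivatives by convexity of the norm and dominated convergence. This gives item 4 once (9) is known.

Item 1 follows by an affine change of the variable $t$. Shifting the interval of integration does not affect the limits, because the integrands are $O(1/|t|)$. Under $(x,y)\mapsto(\lambda x,\lambda'y+cx)$, the same change of variable divides $a_0$, $b_0$, $\beta$ by $\lambda\lambda'$, $\lambda\lambda'^3$, $\lambda^3\lambda'$ respectively. It therefore suffices to check (9) on adapted frames.

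On an adapted frame substitute $t=\cot\theta$. By (5), we get $a_0=\pi\gamma$, $m=0$ and $b_0=\beta=\pi\gamma/2$, which proves (9). The integrands of $h_2$ and $h_4$ become $r^2\cot\theta$ and $r^4(\cot\theta-\sin\theta\cos\theta)$. The last term integrates to zero by (5), which proves item 2. ∎

### 3.4 Limiting operator and main theorem statement

The norms $|\cdot|_{T_x\mathcal M}$ define a Lipschitz Riemannian metric $g$ on $\mathcal M$. Write $\gamma(x)=\gamma(T_x\mathcal M)$ and $d\nu=\gamma^{-1}d\mathrm{vol}_g$. For smooth $f$, define the bounded measurable function
$$
\mathcal D_{\mathcal M,\mathcal B}f=\Delta_gf-\langle\nabla\log\gamma,\nabla f\rangle_g. \tag{10}
$$
Its second-order part is $2(d+2)/V(x)$ times that of the operator $\Delta_{\mathcal M,\mathcal B}$ in [18], where $V(x)=\operatorname{vol}(\mathcal B\cap T_x\mathcal M)$. The next statement is a weak form of the limit in [8] that needs no smoothness of the norm.

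**Proposition 3.** *For smooth $f,\varphi$ on $\mathcal M$, as $\sigma\to0$,*
$$
\int\varphi\,\mathcal D_\sigma f\,d\nu_\sigma\longrightarrow-\int\langle df,d\varphi\rangle_g\,d\nu=\int\varphi\,\mathcal D_{\mathcal M,\mathcal B}f\,d\nu,
$$
*and $d\nu_\sigma/d\nu\to1$ uniformly.*

*Proof.* Put $c=\Gamma(d/2+1)=\pi^{d/2}/\omega_d$. Polar integration on $T_x\mathcal M$ gives
$$
\int e^{-\|s\|_{\mathcal B}^2}ds=cV,\qquad\int e^{-\|s\|_{\mathcal B}^2}\xi(s)\eta(s)\,ds=\tfrac12cV\langle\xi,\eta\rangle_g.
$$
Substitute $y=\exp_x(\sigma s)$, using the exponential map of the Euclidean metric on $\mathcal M$. The kernel tends to $e^{-\|s\|_{\mathcal B}^2}$ locally uniformly and has a uniform Gaussian bound. Hence $\sigma^{-d}q_\sigma\to cVP$ and $\sigma^dw_\sigma\to1/(cV)$, uniformly on $\mathcal M$. Since $d\nu=\omega_dV^{-1}d\mu$, the last claim follows. By symmetry, the first integral in the statement equals
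$$
-2\pi^{d/2}\sigma^{d-2}\iint W_\sigma(x,y)\big(f(y)-f(x)\big)\big(\varphi(y)-\varphi(x)\big)\,d\mu\,d\mu .
$$
The same substitution gives its limit. ∎

We say that $\mathcal D_{\mathcal M,\mathcal B}$ *is a Laplace–Beltrami operator* if it equals $\Delta_{g'}$ for some Lipschitz Riemannian metric $g'$. Comparing second-order terms forces $g'=g$. So this happens exactly when $\gamma$ is constant on $\mathcal M$.

**Theorem 4** (Main result). *Let $\|\cdot\|_{\mathcal B}$ be any norm on $\mathbb R^D$, where $D\ge4$. The following are equivalent.*

- (a) *The norm comes from an inner product.*
- (b) *For every $\mathcal M$, the limit $\mathcal D_{\mathcal M,\mathcal B}$ is a Laplace–Beltrami operator.*
- (c) *For every round sphere $\mathcal M=S^{D-1}\cap H$ with $H$ a three-dimensional subspace, the limit $\mathcal D_{\mathcal M,\mathcal B}$ is a Laplace–Beltrami operator.*
- (d) *All central planar sections of $\mathcal B$ have the same isotropic constant.*

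### 3.5 Example: any curve, any norm

If $d=1$, every section is a segment and $\gamma=1$. So $\mathcal D_{\mathcal M,\mathcal B}$ is the second derivative with respect to arclength measured in the norm. For the unit circle with the norm $w_1|x_1|+w_2|x_2|$, the example of [18], we get
$$
\mathcal D_{\mathcal M,\mathcal B}=\Big(\frac{1}{w_1|\sin\theta|+w_2|\cos\theta|}\,\frac{d}{d\theta}\Big)^2 .
$$
Its first-order coefficient is discontinuous, and yet it is a Laplace–Beltrami operator. In particular, Theorem 4 fails for $D=2$.

### 3.6 Example: round sphere, $\ell_1$-norm

Let $\mathcal M=S^2\subset\mathbb R^3$ and use the $\ell_1$-norm. The tangent section is a square at $(0,0,1)$ and a regular hexagon at $(1,1,1)/\sqrt3$. The corresponding values of $\gamma$ are $3/\pi\approx0.955$ and $9\sqrt3/(5\pi)\approx0.992$. So no change of metric removes the drift.

## 4 Proof of Theorem 4

The implications (a)⇒(b)⇒(c) are immediate. If (c) holds, any two planes that share a line have the same $\gamma$. Any two planes share a line with a common third plane, so (d) follows.

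Assume (d). If the common value $\gamma$ equals $1$, all planar sections are ellipses by (6), and the parallelogram law gives (a). Otherwise we restrict the norm to a four-dimensional subspace. It remains to reach a contradiction from the following hypothesis.

> **Standing assumption.** $D=4$, and $\gamma(E)$ equals a constant $\gamma<1$ for every plane $E$.

Steps 1 and 2 compute derivatives of the conjugate functions. Step 3 uses them to show that the Binet–Legendre ellipses of a pencil cannot all meet $\partial\mathcal B$ on the common line. Step 4 recognizes this as ellipticity of the equation "$\gamma$ is constant". Steps 5 and 6 deduce that the norm is real-analytic. In Step 7, the common zeros of $h_2$ and $h_4$ then produce a nowhere vanishing vector field on $S^2$.

We need two facts about the sphere, proved in Appendix B. A *continuum* is a nonempty compact connected set. The first fact is classical; compare [10].

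**Lemma 5.** *Let $h:S^2\to\mathbb R$ be continuous and odd.*

1. *The set $\{h=0\}$ contains a continuum $\Sigma$ with $\Sigma=-\Sigma$.*
2. *Suppose $h$ and $p$ are Lipschitz, $dp\wedge dh=0$ almost everywhere, and $p=1$ on a great circle $\Gamma$. For every $\delta>0$ there exist $w\in\Gamma$ and a Lipschitz path $c$ from $-w$ to $w$ such that $p\circ c=1$ and $\int|(h\circ c)'|<\delta$.*

### 4.1 Step 1: differentiate with $x$ fixed

**Proposition 6.** *Let $S$ be the Euclidean unit sphere of a three-dimensional subspace not containing $x$. Regard $h_2,h_4,p$ as functions of $y\in S$. Almost everywhere on $S$,*
$$
dh_4=2p\,dh_2,\qquad dp\wedge dh_2=0. \tag{11}
$$
*The first identity may be integrated along every Lipschitz path in $S$.*

*Proof.* By Fubini's theorem, for almost every $y\in\mathbb R^4$ the norm is differentiable at $tx+y$ for almost every $t$. Fix such a $y$ and a vector $v$. Let a dot denote the derivative when $x$ moves in direction $v$, and a prime the derivative when $y$ does. Differentiating under the integral sign gives
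$$
\dot a_0=a_1',\qquad\dot b_j=b_{j+1}'\quad(j=0,1,2).
$$
These are the moment relations behind John's equation [17]. Insert
$$
a_1=ma_0+h_2,\quad b_1=mb_0,\quad b_2=m^2b_0+\beta,\quad b_3=m^3b_0+3m\beta+h_4,
$$
and write $Tz=\dot z-mz'$. The four relations become, in order,
$$
Ta_0=m'a_0+h_2',\qquad Tb_0=m'b_0,\qquad b_0\,Tm=\beta',\qquad T\beta=3m'\beta+h_4'.
$$
By (9) and the standing assumption,
$$
0=T\log\gamma=\frac{2\,Ta_0}{a_0}-\frac{T\beta}{2\beta}-\frac{Tb_0}{2b_0}=\frac{2h_2'}{a_0}-\frac{h_4'}{2\beta}.
$$
Thus $h_4'=2p\,h_2'$. By the invariance in Lemma 2(1), this holds almost everywhere on $S$. Taking the exterior derivative in the sense of distributions gives the second identity.

On a disc of radius $\varepsilon$ about $w\in S$, the function $h_4-2p(w)h_2$ has gradient $O(\varepsilon)$ almost everywhere. It is therefore $O(\varepsilon)$-Lipschitz there. So along a Lipschitz path $c$ we have $(h_4\circ c)'=2(p\circ c)(h_2\circ c)'$ wherever both derivatives exist. ∎

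### 4.2 Step 2: differentiate with the plane fixed

For an adapted frame $(x,y)$, put
$$
x_s=x\cos s+y\sin s,\qquad y_s=-x\sin s+y\cos s .
$$
The pair $(x_s,y_s)$ is again adapted. The next lemma is a form of Hopf's boundary point lemma for the disc.

**Lemma 7.** *Let $\tau=\|x\|_{\mathcal B}^{-2}$ and $J(s)=(h_4-2\tau h_2)(x_s,y_s)$. Then $J$ is differentiable at $0$, and*
$$
J'(0)=\int_0^\pi\frac{(r^2-\tau)^2}{\sin^2\theta}\,d\theta\ \ge\ \pi\gamma(1-\gamma)>0.
$$

*Proof.* The principal value integral of $\cot$ over a period is zero. So Lemma 2(2) gives
$$
J(s)=\mathrm{p.v.}\int_{-\pi/2}^{\pi/2}(r^2-\tau)^2\cot(\theta-s)\,d\theta .
$$
The function $r^2-\tau$ is Lipschitz and vanishes at $\theta=0$. Hence $\psi=(r^2-\tau)^2/\sin\theta$ is Lipschitz on $[-\pi/2,\pi/2]$. The identity $\cot(\theta-s)-\cot\theta=\sin s/(\sin\theta\sin(\theta-s))$ yields
$$
\frac{J(s)-J(0)}{\sin s}=\mathrm{p.v.}\int_{-\pi/2}^{\pi/2}\frac{\psi(\theta)}{\sin(\theta-s)}\,d\theta .
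$$
The right side is continuous at $s=0$ because $\psi$ is Lipschitz. This proves the formula, and (6) gives the inequality. ∎

### 4.3 Step 3: exclude contact along a pencil

**Proposition 8.** *Every pencil $(x,H)$ contains a plane $E$ with $|x|_E\ne\|x\|_{\mathcal B}$.*

*Proof.* Suppose not, and scale $x$ so that $\|x\|_{\mathcal B}=1$. Let $S$ be the Euclidean unit sphere of $x^\perp$. Then $p(x,\cdot)=1$ on the great circle $\Gamma=S\cap H$.

Fix $\delta>0$. By Proposition 6, Lemma 5(2) applies to $h_2(x,\cdot)$ and $p(x,\cdot)$. Let $w\in\Gamma$ and $c:[0,1]\to S$ be the resulting point and path. Choose $y$ so that $(x,y)$ is an adapted frame of $\operatorname{span}(x,w)$, oriented like $(x,w)$. For small $s\ge0$ write
$$
p_s(t)=p(x_s,c(t)),\qquad \eta_s(t)=h_2(x_s,c(t)),
$$
so that $p_0=1$.

By Lemma 2(1), $h_k(x_s,\pm w)=\pm h_k(x_s,y_s)$. We integrate the first identity of (11), at the point $x_s$, along $c$. With $J$ as in Lemma 7 and $\tau=1$, this gives
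$$
J(s)=\int_0^1(p_s-1)\,\eta_s'\,dt .
$$
Thus $J(0)=0$ and
$$
\frac{J(s)}{s}=\int_0^1\frac{p_s-p_0}{s}\,\eta_s'\,dt .
$$

Let $s\downarrow0$ and apply Lemma 2(4). The quotients $(p_s-p_0)/s$ converge pointwise and are bounded by a constant $C$, so they converge in $L^1$. We may take $C$ independent of $\delta$, because $p$ is Lipschitz near $\{x\}\times S$ and adapted frames form a bounded set. The functions $\eta_s$ are uniformly Lipschitz and tend to $\eta_0$. Hence $\eta_s'\to\eta_0'$ in the weak-star topology of $L^\infty$. We may therefore pass to the limit in the product:
$$
\pi\gamma(1-\gamma)\le J'(0)\le C\int_0^1|\eta_0'|\,dt\le C\delta .
$$
This is false for small $\delta$. ∎

### 4.4 Step 4: linearize the equation

For an even function $\varphi$ on $S^3$, define
$$
Q(\varphi)=R(\varphi^2uu^\top),\qquad\mathcal P(\varphi)=2\gamma^2\big[(\operatorname{tr}Q(\varphi))^2-\operatorname{tr}(Q(\varphi)^2)\big]-(R\varphi)^4 .
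$$
The map $\mathcal P$ is a quartic polynomial, and $\mathcal P(\varphi\circ O)=\mathcal P(\varphi)\circ O$ for $O\in SO(4)$.

Let $F(u)=\|u\|_{\mathcal B}^{-2}$ and $Q=Q(F)$. At a plane $E$, the matrix $Q$ vanishes on $E^\perp$; let $Q_E$ be its restriction to $E$. The section $\mathcal B\cap E$ has area $\pi RF$ and second moment $\frac\pi2Q_E$. By (3) and (4),
$$
|u|_E^2=\tfrac12(RF)\,u^\top Q_E^{-1}u,\qquad4\gamma^2\det Q_E=(RF)^4. \tag{12}
$$
The second identity says that $\mathcal P(F)=0$. The derivative of $\mathcal P$ at $F$ is
$$
\mathcal L\varphi=8\gamma^2\big\langle(\operatorname{tr}Q)I-Q,\ R(F\varphi\,uu^\top)\big\rangle-4(RF)^3R\varphi .
$$
It has the form (8). Each $\chi_i$ is either $1$ or an entry of $Fuu^\top$, and each $\alpha_i$ is a polynomial in $RF$ and the entries of $Q$. All these functions are Lipschitz.

On $E$ we have $(\operatorname{tr}Q)I-Q=(\det Q_E)Q_E^{-1}$. By (12), the weight of $\mathcal L$ is therefore
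$$
4(RF)^3\left(\frac{|u|_E^2}{\|u\|_{\mathcal B}^2}-1\right).
$$
Proposition 8 says precisely that $\mathcal L$ satisfies the hypothesis of Lemma 1.

### 4.5 Step 5: gain one derivative

**Lemma 9.** *We have $F\in H^2(S^3)$.*

*Proof.* Let $X\in\mathfrak{so}(4)$, viewed as a vector field, and put $\varphi=XF\in L^\infty$. We have $\mathcal P(F\circ e^{tX})=0$ and $\|F\circ e^{tX}-F\|_\infty=O(t)$. Expanding $\mathcal P$ about $F$ gives $\mathcal L(F\circ e^{tX}-F)=O(t^2)$ uniformly. The difference quotients tend to $\varphi$ in $L^2$, so $\mathcal L\varphi=0$.

Take any $X'\in\mathfrak{so}(4)$, and let a superscript $t$ denote composition with $e^{tX'}$. From $\mathcal L\varphi=0$ and $(\mathcal L\varphi)^t=0$ we obtain
$$
\mathcal L(\varphi^t-\varphi)=-\sum_i(\alpha_i^t-\alpha_i)\,R(\chi_i^t\varphi^t)-\sum_i\alpha_i\,R\big((\chi_i^t-\chi_i)\varphi^t\big). \tag{13}
$$
The second sum is $O(t)$ in $H^{1/2}$, by (7) and the Lipschitz bounds.

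For the first sum, note that $RF$ and $Q$ lie in $H^{3/2}$ by (7). Since $H^{3/2}\cap L^\infty$ is an algebra, $\alpha_i\in H^{3/2}$. So $\alpha_i^t-\alpha_i$ is $O(t)$ in $H^{1/2}$ as well as in $L^\infty$. The factor $R(\chi_i^t\varphi^t)$ is bounded in both spaces. The product inequality
$$
\|ab\|_{H^{1/2}}\lesssim\|a\|_\infty\|b\|_{H^{1/2}}+\|a\|_{H^{1/2}}\|b\|_\infty
$$
shows that (13) is $O(t)$ in $H^{1/2}$.

Finally, $\|\varphi^t-\varphi\|_{H^{-1}}=O(t)$ because $\varphi\in L^2$. Lemma 1(1) gives $\|\varphi^t-\varphi\|_{L^2}=O(t)$. Hence $X'XF\in L^2$ for all $X$ and $X'$. ∎

### 4.6 Step 6: prove analyticity

We use the rotation invariance of the equation, following Angenent's parameter trick [1].

**Proposition 10.** *The norm is real-analytic on $\mathbb R^4\setminus\{0\}$.*

*Proof.* The spaces $H^2(S^3)$ and $H^{5/2}(\mathbb G)$ are algebras of continuous functions, since $\dim S^3=3$ and $\dim\mathbb G=4$. By (7), $\mathcal P:H^2\to H^{5/2}$ is a continuous polynomial map. Lemma 9 gives $\chi_i\in H^2$ and $\alpha_i\in H^{5/2}$. By Lemma 1(2), $\mathcal L$ has finite-dimensional kernel and closed range.

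Let $\Pi_1$ be the orthogonal projection of $H^{5/2}$ onto the range. Finitely many spherical harmonic coefficients separate the points of $\ker\mathcal L$. So there is a linear projection $\Pi_2:H^2\to\ker\mathcal L$ that depends on only finitely many coefficients. The map
$$
\Theta(\varphi)=\big(\Pi_1\mathcal P(\varphi),\ \Pi_2\varphi\big)\in\operatorname{ran}\mathcal L\times\ker\mathcal L
$$
has invertible derivative at $F$. By the analytic inverse function theorem, it has an analytic local inverse.

The map $O\mapsto F\circ O$ is continuous from $SO(4)$ to $H^2$. Therefore, for $O$ near the identity,
$$
F\circ O=\Theta^{-1}\big(0,\ \Pi_2(F\circ O)\big).
$$
Each spherical harmonic coefficient of $F\circ O$ is a polynomial in $O$. So the right side is analytic in $O$. Evaluating at any $u\in S^3$ shows that $O\mapsto F(Ou)$ is analytic near the identity. Hence $F$ is analytic near $u$. ∎

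### 4.7 Step 7: construct a vector field on the sphere

Let $Y$ be the set of adapted frames. By Proposition 10, it is a compact analytic manifold of dimension five. It is a circle bundle over the Grassmannian $\widetilde{\mathbb G}\cong S^2\times S^2$ of oriented planes, with fibers $s\mapsto(x_s,y_s)$. Let $\partial_s$ denote differentiation along these fibers. The functions
$$
h_k=\int_0^{\pi/2}\big(r(\theta)^k-r(-\theta)^k\big)\cot\theta\,d\theta
$$
are analytic on $Y$. Put $Z=\{h_2=h_4=0\}\subset Y$. Although two equations define it, this set is as large as a hypersurface.

**Lemma 11.** *The set $Z$ has positive four-dimensional Hausdorff measure.*

*Proof.* Consider the map $Y\to S^3$ given by $(x,y)\mapsto x/\|x\|_2$. Gram–Schmidt orthonormalization identifies the unit sphere $S$ of $u^\perp$ with the fiber over $u$. By Lemma 2(1), this identification changes $h_k(u,\cdot)$ only by a smooth positive factor.

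We work with $h_k(u,\cdot)$ on $S$. By Lemma 5(1), the set $\{h_2=0\}$ contains a continuum $\Sigma=-\Sigma$. The regular part of $\{h_2=0\}$ is a countable union of curves, and $h_4$ is constant on each by (11). At the remaining points $dh_2=0$, so $dh_4=0$ by (11). By Sard's theorem, $h_4(\Sigma)$ has measure zero. It is also connected and symmetric about $0$, so $h_4(\Sigma)=\{0\}$.

Thus $Z$ meets the fiber over every $u\in S^3$ in a set of positive length. Eilenberg's inequality [12, 2.10.25] gives the lemma. ∎

*Finishing the proof of Theorem 4.* Define $j=h_4-2\|x\|_{\mathcal B}^{-2}h_2$ on $Y$. At a point of $Z$ we have $h_2=0$, so $\partial_sj=J'(0)>0$ by Lemma 7. Hence $Z$ is contained in
$$
N=\{j=0,\ \partial_sj>0\}.
$$
This is an analytic hypersurface of $Y$, transverse to the circle fibers.

By Lemma 11, $h_2$ vanishes on a subset of positive measure in some connected component $N_0$ of $N$. Being analytic, it vanishes on all of $N_0$. Since $j=0$ there, $N_0\subset Z$. Now $N_0$ is closed in $N$ and lies in the compact set $Z\subset N$. So $N_0$ is compact.

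By transversality, $N_0\to\widetilde{\mathbb G}$ is a local diffeomorphism, and by compactness it is a covering. As $\widetilde{\mathbb G}$ is simply connected, it is a diffeomorphism. Its inverse selects a nonzero vector continuously in every oriented plane. Restricting to the planes $n^\perp\subset\mathbb R^3$, for $n\in S^2$, gives a nowhere vanishing tangent vector field on $S^2$. This contradicts the hairy ball theorem. ∎

## 5 Application: weighted $\ell_1$-norms and other polyhedral norms

The wavelet Earthmover's distance used in [18] is a weighted $\ell_1$-norm of wavelet coefficients, so its unit ball is a polytope. Theorem 4 shows that it produces a drift on some surface. For polytopes, a direct argument covers every dimension, including $D=3$.

### 5.1 The drift occurs in every dimension

**Proposition 12.** *Let $\mathcal B$ be a polytope, let $2\le d<D$, and let $H$ be any $(d+1)$-dimensional subspace. For $\mathcal M=S^{D-1}\cap H$, the limit $\mathcal D_{\mathcal M,\mathcal B}$ is not a Laplace–Beltrami operator.*

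*Proof.* Suppose $\gamma$ is constant on the hyperplanes of $H$. Let $\Phi$ be a $(d-1)$-dimensional face of $\mathcal B\cap H$, let $E$ be its linear span, and choose $n\in H\setminus E$. For $\xi\in E^*$, the bodies
$$
C_t=\{x\in E:\|x+t\xi(x)n\|_{\mathcal B}\le1\}
$$
are linearly equivalent to hyperplane sections of $\mathcal B\cap H$. So they all have the same $\gamma$.

Use $|\cdot|_E$-orthonormal coordinates, and let $r$ be the radial function of $C_0$. Up to an additive constant,
$$
\log\gamma=\tfrac{d+2}2\log\operatorname{vol}(C_t)-\tfrac12\log\det\int_{C_t}xx^\top dx .
$$
Its right derivative at $t=0$ is
$$
\frac{d+2}{2\operatorname{vol}(C_0)}\int_{S^{d-1}}(r^2-1)\,r^{d+1}\,\partial^+_{\xi(\theta)n}\|\cdot\|_{\mathcal B}(\theta)\,d\theta ,
$$
where $\partial^+$ is the one-sided directional derivative. This must vanish. Adding the equations for $\xi$ and $-\xi$ gives
$$
\int_{S^{d-1}}(r^2-1)\,r^{d+1}\kappa(\theta)\,|\xi(\theta)|\,d\theta=0,\qquad\kappa=(\partial_n^++\partial_{-n}^+)\|\cdot\|_{\mathcal B}.
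$$
The function $\kappa$ is even and bounded. The cosine transform is injective on even integrable functions [14, Appendix C], so $(r^2-1)\kappa=0$ almost everywhere.

Near a relative interior point of $\Phi$, the norm on $H$ is the maximum of two distinct linear forms that agree on $E$. Hence $\kappa>0$ on the open set of directions of such points, and $r=1$ there. So $\Phi$ lies on a Euclidean sphere. This is impossible, since $\Phi$ contains a segment. ∎

### 5.2 Its effect on eigenvalues is small on surfaces

Among origin-symmetric planar convex bodies, parallelograms have the largest isotropic constant [4]. Thus $3/\pi\le\gamma\le1$ when $d=2$. The Rayleigh quotients of $-\mathcal D_{\mathcal M,\mathcal B}$ and $-\Delta_g$ differ only by the weight $\gamma^{-1}$. By the min–max principle, their nonzero eigenvalues satisfy
$$
\frac3\pi\le\frac{\lambda_k(-\mathcal D_{\mathcal M,\mathcal B})}{\lambda_k(-\Delta_g)}\le\frac\pi3
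$$
for every norm and every surface. So the drift changes each eigenvalue of a surface by less than five percent.

## 6 Conclusion

We determined the norms on $\mathbb R^D$, $D\ge4$, for which density-normalized diffusion maps always converge to a Laplace–Beltrami operator. They are exactly the inner-product norms. Behind this lies a rigidity theorem: in these dimensions, the isotropic constants of the central planar sections of a symmetric convex body must vary unless the body is an ellipsoid.

Three questions remain open.

- **Ambient dimension three.** The oriented planes through a vector then form a circle, so the second identity in (11) is empty and Lemma 5 has no analogue. We settled this case only for polytopes.
- **Higher intrinsic dimension.** Does constancy of $\gamma$ on $d$-dimensional sections, for a single $d$ with $3\le d<D$, force an ellipsoid? A positive answer would strengthen the remaining cases of Banach's problem.
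- **Stability.** How does the oscillation of $\gamma$ bound the distance of the planar sections from ellipses?

## Appendix A. Proof of Lemma 1

First let the coefficients be smooth, and let $w(u,E)$ be the weight. Suppose the mean of $w^2$ over every pencil is at least $\kappa^2>0$. On $\mathbb{RP}^3$, the operator $\mathcal L^*\mathcal L$ has kernel
$$
\mathrm{const}\cdot\frac{w(u,E)\,w(u',E)}{\sin^2\operatorname{dist}(u,u')},\qquad E=\operatorname{span}(u,u'),
$$
which is smooth off the diagonal. Near the diagonal it is the kernel of the normal operator of a weighted geodesic X-ray transform. By [13, Proposition 2 and its proof], $\mathcal L^*\mathcal L$ is therefore a classical pseudodifferential operator of order $-1$. Its principal symbol at $(u,\xi)$ is an absolute positive constant times $|\xi|^{-1}$ times the mean of $w^2$ over the pencil $(u,\xi^\perp)$. Gårding's inequality gives
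$$
c_0\kappa\|\varphi\|_{H^{-1/2}}\le\|\mathcal L\varphi\|_{L^2}+C\|\varphi\|_{H^{-1}} .
$$
Here $c_0>0$ is absolute, while $C$ depends on the coefficients.

Let $t=s+\frac12$. Since $\Lambda R=R\Lambda$,
$$
\Lambda^t\mathcal L-\mathcal L\Lambda^t=\sum_i\big([\Lambda^t,\alpha_i]\,R\,\chi_i+\alpha_i\,R\,[\Lambda^t,\chi_i]\big).
$$
By (7), this maps $H^{s-1}$ boundedly to $L^2$. Applying the previous inequality to $\Lambda^t\varphi$ yields
$$
c_0\kappa\|\varphi\|_{H^s}\le\|\mathcal L\varphi\|_{H^{s+1/2}}+C\|\varphi\|_{H^{s-1/2}}. \tag{14}
$$

Now take coefficients as in the lemma. By compactness, the means of $w^2$ over pencils are at least $4\kappa^2$ for some $\kappa>0$. We approximate the coefficients by smooth ones, keeping the $\chi_i$ even.

- For $s=0$, approximate in the Hölder norm $C^{3/4}$. This norm controls multiplication on both $L^2$ and $H^{1/2}$.
- For $s=2$, approximate in the algebras $H^{5/2}(\mathbb G)$ and $H^2(S^3)$.

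In both cases the weights converge uniformly, and the operators converge in norm from $H^s$ to $H^{s+1/2}$. Choose an approximation that satisfies (14) and lies within $c_0\kappa/2$ of $\mathcal L$. Then $\mathcal L$ satisfies (14) with $c_0\kappa/2$ on the left.

For $s=0$, interpolating $H^{-1/2}$ between $L^2$ and $H^{-1}$ gives item 1. For $s=2$, compactness of the inclusion $H^2\subset H^{3/2}$ gives item 2. ∎

## Appendix B. Proof of Lemma 5

*Item 1.* Suppose first that $h$ is smooth and $0$ is a regular value. Form a graph whose vertices are the components of $\{h\ne0\}$ and whose edges are the circles in $\{h=0\}$. By the Jordan curve theorem it is a finite tree. The antipodal map acts on this tree and fixes no vertex, since it reverses the sign of $h$. It therefore fixes an edge, which is the required continuum.

In general, approximate $h$ uniformly by smooth odd functions. Adding a small generic linear function makes $0$ a regular value. A Hausdorff limit of the resulting circles is a symmetric continuum in $\{h=0\}$.

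*Item 2.* We use two classical facts. In a continuum of finite length, any two points are joined by an injective arclength-parametrized path [11, Lemma 3.12]. Each component of the complement of a continuum in $S^2$ has connected boundary [22].

Write $A_t=\{|h|=t\}$. By the coarea formula, almost every $t>0$ has two properties. First, $A_t$ has finite length. Second, at $\mathcal H^1$-almost every point of $A_t$, both $h$ and $p$ are differentiable, $dh\ne0$, and $dp$ is a multiple of $dh$. Fix such a $t$. Along an injective arclength-parametrized path in $A_t$, the derivative of $h$ vanishes, and so that of $p$ vanishes almost everywhere. Thus $p$ is constant on every continuum in $A_t$.

Let $\Sigma$ be given by item 1. Being connected and symmetric, it meets $\Gamma$ in some pair $\pm w$. Let $K$ be the component of $\{|h|\le t\}$ containing $\Sigma$. For each component $U$ of $S^2\setminus K$, the boundary $\partial U$ is a continuum in $A_t$. If $U$ meets $\Gamma$, then so does $\partial U$, and hence $p=1$ on $\partial U$. Therefore $p=1$ on
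$$
\mathcal C=(\Gamma\cap K)\cup\bigcup_{U\cap\Gamma\ne\emptyset}\partial U .
$$

The set $\mathcal C$ is connected. To see this, let $\chi:\mathcal C\to\{0,1\}$ be continuous. The two endpoints of an arc of $\Gamma\setminus K$ lie in the same $\partial U$, so $\chi$ agrees on them. Assigning this value to the whole arc extends $\chi|_{\Gamma\cap K}$ continuously to $\Gamma$. So $\chi$ is constant on $\Gamma\cap K$, and then on $\mathcal C$.

The closure of $\mathcal C$ is a continuum in $(\Gamma\cap K)\cup A_t$, so it has finite length. It contains an injective Lipschitz path $c$ from $-w$ to $w$, along which $p=1$. The derivative of $h\circ c$ vanishes almost everywhere on $c^{-1}(A_t)$. Elsewhere, $c$ runs injectively along $\Gamma\cap\{|h|<t\}$. Hence
$$
\int|(h\circ c)'|\le\int_{\Gamma\cap\{|h|<t\}}|\partial_\Gamma h| ,
$$
where $\partial_\Gamma$ is the derivative along $\Gamma$. As $t\to0$, the right side tends to $\int_{\Gamma\cap\{h=0\}}|\partial_\Gamma h|=0$. A sufficiently small admissible $t$ gives the claim. ∎

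## References

1. Angenent, S.: Nonlinear analytic semiflows. Proc. Roy. Soc. Edinburgh Sect. A 115, 91–107 (1990)
2. Auerbach, H., Mazur, S., Ulam, S.: Sur une propriété caractéristique de l'ellipsoïde. Monatsh. Math. Phys. 42, 45–48 (1935)
3. Belkin, M., Niyogi, P.: Laplacian eigenmaps for dimensionality reduction and data representation. Neural Comput. 15, 1373–1396 (2003)
4. Bisztriczky, T., Böröczky, K., Jr.: About the centroid body and the ellipsoid of inertia. Mathematika 48, 1–13 (2001)
5. Centore, P.: A mean-value Laplacian for Finsler spaces. In: The Theory of Finslerian Laplacians and Applications. Kluwer (1998)
6. Centore, P.: Volume forms in Finsler spaces. Houston J. Math. 25(4) (1999)
7. Coifman, R.R., Lafon, S.: Diffusion maps. Appl. Comput. Harmon. Anal. 21, 5–30 (2006)
8. Debaussart-Joniec, G., Blanchard, T., Kalogeratos, A.: A Finslerian approach for embedding directed data. arXiv:2609.37649 (2026)
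9. Dias, M., Gryszówka, M., Tewodrose, D.: Finsler asymptotic mean value Laplacians and spectral applications. arXiv:2612.32450 (2026)
10. Dyson, F.J.: Continuous functions defined on spheres. Ann. of Math. 54, 534–536 (1951)
11. Falconer, K.J.: The Geometry of Fractal Sets. Cambridge University Press (1985)
12. Federer, H.: Geometric Measure Theory. Springer (1969)
13. Frigyik, B., Stefanov, P., Uhlmann, G.: The X-ray transform for a generic family of curves and weights. J. Geom. Anal. 18, 89–108 (2008). arXiv:math/0702065
14. Gardner, R.J.: Geometric Tomography, 2nd edn. Cambridge University Press (2006)
15. Gromov, M.: On a geometric hypothesis of Banach. Izv. Akad. Nauk SSSR Ser. Mat. 31, 1105–1114 (1967)
16. Ivanov, S., Mamaev, D., Nordskova, A.: Banach's isometric subspace problem in dimension four. Invent. Math. 233, 1393–1425 (2023)
17. John, F.: The ultrahyperbolic differential equation with four independent variables. Duke Math. J. 4, 300–322 (1938)
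18. Kileel, J., Moscovich, A., Zelesko, N., Singer, A.: Manifold learning with arbitrary norms. J. Fourier Anal. Appl. 27, 82 (2021). arXiv:2012.14172
19. Lu, X., Yang, K.: A proof of Banach's isometric conjecture. arXiv:2608.13536 (2026)
20. Matveev, V.S., Troyanov, M.: The Binet–Legendre metric in Finsler geometry. Geom. Topol. 16, 2135–2170 (2012)
21. Myroshnychenko, S., Ryabogin, D., Saroglou, C.: Star bodies with completely symmetric sections. arXiv:1611.09443 (2016)
22. Newman, M.H.A.: Elements of the Topology of Plane Sets of Points, 2nd edn. Cambridge University Press (1951)
23. Ryabogin, D., Tatarko, K., Yaskin, V., Zvavitch, A.: A characterization of the Euclidean ball by the surface areas of its central sections. arXiv:2612.37613 (2026)
24. Xu, L., Singer, A.: Manifold learning in metric spaces. arXiv:2503.16187 (2025)
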